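\documentclass[twoside,11pt]{article}
\usepackage{amssymb,latexsym,amsfonts,amsmath}

\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\logit}{\mathrm{logit}\,}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\begin{document}

\title{Reversing $k$ Logistic Gates on Independent Causes:\\
the Worst-Case Degree is about $4^k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Causal inference with second order exponential models selects an ordering of the variables by its likelihood. Janzing, Sun, and Sch\"olkopf showed that an exact description of a non-causal conditional of an OR gate on $n$ variables needs polynomials of degree $n-2$. We determine how far such bounds can go when the error is measured by likelihood.

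We consider any number of independent binary or Gaussian causes and $k$ binary logistic gates, which may feed each other. Over all such networks and all orderings, the largest Kullback-Leibler distance to the models of degree $d$ is $2^k/\sqrt d$, up to a factor $O((\log d)^{3/2})$, if $d\geq 4^k$. It is $k-\frac12\log_2 d$ bits, up to an additive $O(\log 2k)$, if $d\leq 4^k$. Thus the degree needed for a given accuracy is bounded independently of the number of causes and of the weights. Forcing a constant loss at a degree linear in $n$ requires $(\frac12+o(1))\log_2 n$ gates, and this many suffice to force almost one bit at degree $(1-o(1))n$.
\end{abstract}

\section{Introduction}

Conditional independences determine a causal graph only up to Markov equivalence \cite{Spirtes,Pearl}. One way to go further is to prefer those orderings of the variables in which all conditionals have a simple form \cite{Sun}. Janzing, Sun, and Sch\"olkopf \cite{JSS} call a conditional simple if it is a second order exponential model, and they rank the orderings by the likelihood of the best fit. This can only work if mechanisms that are simple in the causal direction become complex in other directions. It is therefore natural to ask how complex they can become.

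Section~3.2 of \cite{JSS} gives an answer for exact representations. Write the conditional of a binary variable as $\frac12(1+\tanh f)$, where $f$ is a polynomial in its predecessors. An OR gate with $n-1$ fair inputs is a limit of such conditionals with affine $f$. The conditional of one input, given the other inputs and the output, requires degree $n-2$.

The likelihood, however, hardly notices this. The output of the gate is $1$ except with probability $2^{1-n}$, so a model that treats all variables as independent loses an exponentially small fraction of a bit. One may try to repair the example by biasing the inputs, or by taking a majority gate or some other weights. We show that every such attempt fails. For one logistic gate with independent binary or Gaussian inputs, conditionals of degree $d$ lose at most about $1/\sqrt d$ bits in total, in every ordering and however many inputs there are.

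What matters instead is the number $k$ of gates. Our main result states that the worst loss behaves like
\[
\log_2\Big(1+\frac{2^k}{\sqrt d}\Big)\,,
\]
up to the logarithmic corrections given in Theorem~\ref{Main}. Each additional gate can thus multiply the required degree by four and, asymptotically, by no more. In particular, a version of the OR example that is visible in the likelihood exists with about $\frac12\log_2 n$ gates, and not with substantially fewer.

We briefly describe related work. Asymmetries in the computational complexity of the two directions are discussed in \cite{Occam} and, for sequence models, in \cite{Arrows}. Higher order interactions in the conditionals of binary variables play a central role in \cite{Deng}, and \cite{Biswal} studies numerically how the ordering affects autoregressive approximations of Ising models. We are not aware of earlier bounds on the loss in terms of $k$ and $d$.

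The closest techniques come from learning theory. Threshold functions are stable under noise \cite{Peres}. Functions of a few of them therefore have polynomial approximations whose degree does not depend on the dimension \cite{KOS,BOW}; see \cite{GOWZ} for related results on bounded independence and \cite{CGMV} for certain dependent inputs. Noise stability has also been used to approximate the scores of Gaussian mixtures \cite{GKL}. Our problem differs in two ways. First, the logarithmic loss is unbounded, and a polynomial may be huge on rare inputs. Second, there are $n$ conditionals, and approximating each within $\epsilon$ would only give a total error $n\epsilon$. Theorem~\ref{Transfer} bounds their sum directly and holds for arbitrary mechanisms with binary outputs. Our lower bounds use the classical device of testing a polynomial against parity times a polynomial of low degree (cf.\ \cite{Minsky,Spalek}). They also use the well-known fact that a cascade of threshold gates can read off the binary digits of a sum \cite{Siu}.

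Section~\ref{Sec:Def} states the results. Section~\ref{Sec:Lower} constructs the networks that are hard to reverse, and Section~\ref{Sec:Upper} shows that none is much harder.

\section{Likelihood gaps of second order exponential models}
\label{Sec:Def}

All variables take values in $\{0,1\}$ or in $\R$. We write $\log$ for the binary and $\ln$ for the natural logarithm. Entropies $H$ and Kullback-Leibler distances are in bits, and $h$ is the binary entropy function.

For an ordering $\pi$ of the variables and an integer $d\geq1$, let $\cP_{\pi,d}$ be the following set of joint densities. The conditional of each variable, given its predecessors in $\pi$, is obtained by normalizing the exponential of a polynomial of total degree at most $d+1$ in this variable and its predecessors. For a binary variable, this means that the value $1$ has probability $\frac12(1+\tanh f)$, with a polynomial $f$ of degree at most $d$ in the predecessors. We speak of \emph{models of degree $d$}. The second order models of \cite{JSS} are the case $d=1$.

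\begin{Definition}[gate model]${}$\\
A \emph{gate model with $k$ gates} consists of any finite number of independent \emph{causes} $X=(X_1,\dots,X_N)$, each a non-degenerate binary or Gaussian variable, and of binary \emph{gates} $Y=(Y_1,\dots,Y_k)$ with
\begin{equation}\label{gate}
p(y_i=1|x,y_1,\dots,y_{i-1})=\frac12\big(1+\tanh \ell_i(x,y_1,\dots,y_{i-1})\big)\,,
\end{equation}
where the $\ell_i$ are arbitrary affine functions.
\end{Definition}

These are the second order models in which all variables that have parents are binary. In particular, every second order model on binary variables is a gate model whose gates are the variables that have parents. We define the \emph{gap} of an ordering and its worst case by
\[
\Delta_d(p,\pi):=\inf_{q\in\cP_{\pi,d}}\KL(p\|q)\,,\qquad \Gamma(k,d):=\sup_{p,\pi}\Delta_d(p,\pi)\,.
\]
The supremum runs over all gate models with $k$ gates and all orderings of their variables. A causal ordering has gap zero. Hence $\Delta_d(p,\pi)$ is the expected log-likelihood per observation by which a causal ordering beats $\pi$.

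\begin{Theorem}[the largest gap]${}$\\\label{Main}
There are absolute constants $c,C>0$ such that the following holds for all integers $k,d\geq1$, where $\rho:=2^k/\sqrt d$.
\begin{enumerate}
\item[(a)] If $\rho\leq1$, then
\[
c\,\rho\;\leq\;\Gamma(k,d)\;\leq\;C\rho\,(\log d)^{3/2}\,.
\]
\item[(b)] If $\rho\geq1$, then $\Gamma(k,d)\geq c$ and
\[
\log\rho-2\log k-C\;\leq\;\Gamma(k,d)\;\leq\;\log\rho+\frac12\log k+C\,.
\]
\end{enumerate}
The lower bounds remain true if all variables are required to be binary and $\pi$ to be the reverse of a causal ordering.
\end{Theorem}

For $n\geq3$ binary variables, every gate model has gap zero at degree $n-2$. Indeed, $\ln p$ has degree at most $n-1$, which settles the last conditional of any ordering, and the other conditionals have at most $n-2$ arguments. The next result shows that almost this degree can be forced with a loss of almost one bit.

\begin{Theorem}[a robust counterpart of the OR gate]${}$\\\label{Robust}
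For every large $n$ there is a gate model on $n$ binary variables with $\frac12\log n+O(\log\log n)$ gates for which the reverse of a causal ordering has gap at least $1-O(1/\log n)$ at some degree $d=n-O(n/\log n)$.

Conversely, fix $a>0$. If a gate model on $n$ variables has an ordering with gap at least $a$ at some degree $d\geq an$, then it has at least $\frac12\log n-O_a(\log\log n)$ gates.
\end{Theorem}

\section{Lower bounds from special networks}
\label{Sec:Lower}

In this section all variables are binary. By the chain rule, $\KL(p\|q)$ is a sum with one non-negative \emph{term} for each variable. This term is the expected Kullback-Leibler distance between the conditionals of the variable under $p$ and $q$, given its predecessors in $\pi$. We will bound a few selected terms. As in the OR example, we may work with deterministic gates:

\begin{Lemma}\label{Limit}
Let $\ell_1,\dots,\ell_k$ be affine functions that do not vanish on binary arguments. For fixed independent binary causes, let $p$ be the distribution in which $Y_i=1$ exactly if $\ell_i>0$. Let $p_\beta$ be the gate model with the functions $\beta\ell_i$. Then $\liminf_{\beta\to\infty}\Delta_d(p_\beta,\pi)\geq\Delta_d(p,\pi)$.
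\end{Lemma}

\noindent
Proof: We have $p_\beta\to p$ on a finite set. Hence $H(p_\beta)\to H(p)$, and $p_\beta\geq(1-\eta_\beta)p$ with $\eta_\beta\to0$. Since $-\log q\geq0$ for every $q$,
\[
\Delta_d(p_\beta,\pi)+H(p_\beta)=\inf_q\E_{p_\beta}[-\log q]\geq(1-\eta_\beta)\big(\Delta_d(p,\pi)+H(p)\big)\,.\qquad\Box
\]

We write $|\alpha|$ for the number of ones in $\alpha\in\{0,1\}^m$. Every polynomial $F$ of degree less than $m$ satisfies
\begin{equation}\label{parity}
\sum_{\alpha\in\{0,1\}^m}(-1)^{|\alpha|}F(\alpha)=0\,,
\end{equation}
because each of its monomials omits a variable.

\subsection{One gate}
\label{One}

We take a majority gate that is overridden half of the time. Let $s_0$ be the odd number in $\{d,d+1\}$ and $m:=2s_0$. The causes are fair bits $A=(A_1,\dots,A_m)$, $A_0$, $C_1$, $C_2$, and
\[
Y=1\quad\Longleftrightarrow\quad A_0+|A|+(m+1)(C_1+C_2-1)>s_0+\tfrac12\,.
\]
The ordering is $Y,A_1,\dots,A_m,A_0,C_1,C_2$. We bound the term of $A_0$.

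Given $A$ and $A_0$, the gate fires with probability $3/4$ if $A_0+|A|>s_0$ and with probability $1/4$ otherwise. For $|\alpha|=s$ it follows that $P(A=\alpha,Y=1)=2^{-m}\gamma_s$ with $\gamma_s\geq1/4$. Moreover,
\[
p_s:=P(A_0=1|A=\alpha,Y=1)=\left\{\begin{array}{cl}3/4&\mbox{for }s=s_0\,,\\ 1/2&\mbox{otherwise.}\end{array}\right.
\]

Let $\mathrm{kl}(a\|b)$ be the Kullback-Leibler distance, in nats, between bits with means $a$ and $b$, and let $\logit a:=\ln(a/(1-a))$. Expanding the logarithms gives
\[
\mathrm{kl}(a\|b)=\tau(\logit a-\logit b)+\mathrm{kl}(a-\tau\|b)-\mathrm{kl}(a-\tau\|a)\,.
\]
We have $\mathrm{kl}(a-\tau\|b)\geq0$ and $\mathrm{kl}(a-\tau\|a)\leq\tau^2/(a(1-a))$. For $|\tau|<1/4$ and every real $f$, this yields
\begin{equation}\label{dual}
\mathrm{kl}\Big(p_s\,\Big\|\,\frac12(1+\tanh f)\Big)\geq\tau(\logit p_s-2f)-\frac{16}{3}\tau^2\,.
\end{equation}

To choose $\tau$, define for $0\leq s\leq m$
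\[
\varphi(s):=\frac{\sin(s_0\vartheta)}{s_0\sin\vartheta}\,,\qquad \vartheta:=\arcsin\frac{s-s_0}{s_0}\,.
\]
Since $s_0$ is odd, $\sin(s_0\vartheta)$ is an odd polynomial of degree $s_0$ in $\sin\vartheta$. Thus $\varphi$ is a polynomial of degree $s_0-1$. It satisfies $\varphi(s_0)=1$ and $|\varphi(s)|\leq1/|s-s_0|$ otherwise, so $\sum_{s=0}^m\varphi(s)^2<4.3$. Put $\kappa:=1/200$ and
\[
\tau_s:=\kappa(-1)^{s-s_0}\varphi(s)/\gamma_s\,,
\]
which is at most $1/50$ in absolute value.

Let $f(\alpha)$ be the polynomial that a model of degree $d$ uses for $A_0$ when $Y=1$. We apply (\ref{dual}) with $\tau=\tau_{|\alpha|}$ and sum over $\alpha$ with the weights $2^{-m}\gamma_{|\alpha|}$. The contribution of $f$ vanishes by eq.~(\ref{parity}), because $d+s_0-1<m$. The largest binomial probability is $\mu_0:=2^{-m}\binom{m}{s_0}\geq1/(2\sqrt{s_0})$. Hence the term of $A_0$ is at least
\[
\mu_0\Big(\kappa\ln3-\frac{64}{3}\cdot4.3\,\kappa^2\Big)\geq\frac{\mu_0}{400}\geq\frac{1}{1200\sqrt d}
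\]
in nats, and therefore also in bits. By Lemma~\ref{Limit}, this proves the lower bound of Theorem~\ref{Main}(a) for $k=1$.

\subsection{Several gates}

The sum of $m$ fair bits typically lies in a window of length about $\sqrt m$. About $\frac12\log m$ gates can therefore report its parity, which is a function of degree $m$. If they reported the sum itself, however, the last bit would be an affine function of the gates and the other bits. We prevent this by adding an even random number that is generated by further causes.

\subsubsection*{A masked sum}

Let $r\geq1$ be an integer and $m>d+2r$ an even integer. Put
\[
\epsilon:=r/m\,,\qquad w:=\sqrt m/\epsilon\,,
\]
and let $B$ be the smallest power of two with $B\geq4wm$. A \emph{block} consists of independent fair bits $A=(A_1,\dots,A_m)$, a fair \emph{target} bit $A_0$, and the binary digits of two further independent numbers $R_+,R_-\in\{0,\dots,B-1\}$ with $P(R_\pm=i)\propto e^{-i/w}$. The weight $e^{-i/w}$ factorizes over the digits of $i$. A block thus consists of $m+1+2\log B$ independent binary causes. Its \emph{value} is
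\[
Z:=A_0+|A|+2R\,,\qquad R:=R_+-R_-\,.
\]

For comparison, let $R^\circ$ be defined like $R$ with $B=\infty$, and put
\[
Z^\circ:=A_0+m/2+2R^\circ\,.
\]
Summing geometric series gives $P(R^\circ=j)=\tanh(\frac1{2w})\,e^{-|j|/w}$ and, for $|j|\leq B/2$,
\begin{equation}\label{pad}
P(R=j)\geq\big(1-e^{-2(B-|j|)/w}\big)P(R^\circ=j)\geq(1-e^{-4m})\,P(R^\circ=j)\,.
\end{equation}
We will also use
\begin{equation}\label{padtail}
P(|R^\circ|>B/4)\leq2e^{-m}\leq\epsilon\,,\qquad \mathrm{Var}\,R\leq\mathrm{Var}\,R^\circ=\frac{1}{2\sinh^2(\frac1{2w})}\leq2w^2\,.
\end{equation}
The variances compare in this way because truncation only removes independent digits. Consequently, $Z$ and $Z^\circ$ both have mean $(m+1)/2$ and variance at most $9w^2$.

If a model assigns the probability $\frac12(1+\tanh f)$ to the value $1$ and the bit $a$ occurs, its logarithmic loss is
\begin{equation}\label{tangent}
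\loss(a,f):=\log\big(1+e^{-2(2a-1)f}\big)\geq1-(2a-1)f\log e\,.
\end{equation}
The inequality holds by convexity in $f$. The target is determined by $A$ and $Z$. Nevertheless, polynomials of degree $d$ do little better than guessing when $\epsilon$ is small:

\begin{Lemma}\label{Mask}
Let $\cZ$ be a set of integers. For every $z\in\cZ$, let $f_z$ be a polynomial of degree at most $d$ on $\{0,1\}^m$. Then
\[
\E\big[{\bf 1}_{Z\in\cZ}\,\loss(A_0,f_Z(A))\big]\geq(1-2\epsilon)\,P(Z^\circ\in\cZ,\ |R^\circ|\leq B/4)\,.
\]
\end{Lemma}

\noindent
Proof: The event $Z^\circ=z$ forces $R^\circ=j_0:=\lfloor(z-m/2)/2\rfloor$ and has probability $\frac12P(R^\circ=j_0)$. Fix $z\in\cZ$ with $|j_0|\leq B/4$.

Let $\alpha\in\{0,1\}^m$ and $\nu:=|\alpha|-m/2$. The event $\{A=\alpha,Z=z\}$ forces
\[
2A_0-1=-(-1)^{z-|\alpha|}\qquad\mbox{and}\qquad R=j:=\lfloor(z-|\alpha|)/2\rfloor\,.
\]
Since $|j-j_0|\leq|\nu|\leq B/4$, inequality (\ref{pad}) yields
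\[
P(A=\alpha,Z=z)\geq(1-e^{-4m})\,P(Z^\circ=z)\,2^{-m}e^{-|\nu|/w}\,.
\]
We bound the last factor from below by a polynomial. Let $\phi(\alpha):=(1-4\nu^2/m^2)^r$. It has degree at most $2r$ and satisfies $0\leq\phi\leq e^{-4r\nu^2/m^2}$. By the inequality of arithmetic and geometric means,
\[
\frac{|\nu|}{w}\leq\frac{4r\nu^2}{m^2}+\frac{m^2}{16rw^2}=\frac{4r\nu^2}{m^2}+\frac{\epsilon}{16}\,.
\]
As $(1-e^{-4m})e^{-\epsilon/16}\geq1-\epsilon$, we obtain
\[
P(A=\alpha,Z=z)\geq(1-\epsilon)\,P(Z^\circ=z)\,2^{-m}\phi(\alpha)\,.
\]

The loss is non-negative, so we may first replace the probabilities by these lower bounds and then apply (\ref{tangent}). The part containing $f_z$ vanishes by eq.~(\ref{parity}), because $\phi f_z$ has degree at most $2r+d<m$. The value $z$ therefore contributes at least $(1-\epsilon)P(Z^\circ=z)\,\E\phi(A)$. Bernoulli's inequality and $\E\nu^2=m/4$ give $\E\phi(A)\geq1-\epsilon$. Summing over $z$ completes the proof. $\Box$

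\subsubsection*{The network}

Take $L$ independent blocks with values $Z_0,\dots,Z_{L-1}$ and put
\[
V:=v_0+\sum_{l=0}^{L-1}2^lZ_l\,,\qquad v_0:=\frac{2^k-1-(2^L-1)(m+1)}{2}\,.
\]
Then $v_0$ is an integer, $V$ is an affine function of the causes, and $\E V=(2^k-1)/2$. The gates are
\[
Y_i=1\quad\Longleftrightarrow\quad V-\sum_{i'<i}2^{k-i'}Y_{i'}>2^{k-i}-\tfrac12\qquad(i=1,\dots,k)\,.
\]
They are all $0$ if $V\leq0$ and all $1$ if $V\geq2^k-1$. On the remaining event $\mathcal E:=\{1\leq V\leq2^k-2\}$ they are the binary digits of $V$. In particular, the gates tell whether $\mathcal E$ has occurred.

The ordering $\pi$ lists $Y_k,\dots,Y_1$ and then the blocks $0,\dots,L-1$. Within each block it lists $A_1,\dots,A_m$, then the target, and then the digits of $R_\pm$. This is the reverse of a causal ordering.

On $\mathcal E$, the predecessors of the target of block $l$ determine $V$ and $Z_0,\dots,Z_{l-1}$. Hence they determine the parity of $Z_l$, and thus the target itself. The term of this target is therefore at least its expected loss on $\mathcal E$. Now fix all other blocks. The gates become functions of $Z_l$, the event $\mathcal E$ takes the form $\{Z_l\in\cZ\}$, and the polynomial of the model takes the form $f_{Z_l}(A)$. We apply Lemma~\ref{Mask} and average over the other blocks. If $V_l^\circ$ denotes $V$ with $Z_l$ replaced by an independent $Z^\circ$, we get
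\begin{equation}\label{sumblocks}
\Delta_d(p,\pi)\geq(1-2\epsilon)\sum_{l=0}^{L-1}P\big(1\leq V_l^\circ\leq2^k-2,\ |R^\circ|\leq B/4\big)\,.
\end{equation}
The variable $V_l^\circ$ has mean $(2^k-1)/2$ and variance at most $3\cdot4^Lw^2$. It can only leave the window by deviating at least $2^{k-2}$ from its mean. Chebyshev's inequality and (\ref{padtail}) give
\begin{equation}\label{star}
\Delta_d(p,\pi)\geq L\big(1-3\epsilon-48\,w^2\,4^{L-k}\big)\,.
\end{equation}
By Lemma~\ref{Limit}, gate models come arbitrarily close to both bounds.

\vspace{0.3cm}
\noindent
Proof (of the lower bounds in Theorem~\ref{Main}): For part (a), it remains to treat $k\geq2$. Choose $L=1$, $r=d$, and $m=4d$, so that $\epsilon=1/4$ and $w=8\sqrt d$. Then $V_0^\circ=2^{k-1}-1+A_0+2R^\circ$. The window corresponds to $2^k-2\geq2^{k-1}$ values of $(A_0,R^\circ)$. All of them have $|R^\circ|\leq2^k\leq\sqrt d\leq B/4$, and each has probability at least
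\[
\frac12\tanh\Big(\frac{1}{16\sqrt d}\Big)e^{-1/8}\geq\frac{1}{40\sqrt d}\,.
\]
Thus (\ref{sumblocks}) yields $\Gamma(k,d)\geq\rho/160$.

For part (b), monotonicity in $d$ and part (a) give $\Gamma(k,d)\geq\Gamma(k,4^k)\geq c$. Next choose $r=d$ and $m=4kd$, so that $\epsilon=1/(4k)$ and $w^2=64k^3d$. Let $L:=\lfloor\log\rho-2\log k\rfloor-6$, which is at most $k$. If $L\geq1$, then $48w^24^{L-k}\leq3/(4k)$, and (\ref{star}) gives
\[
\Gamma(k,d)\geq L\Big(1-\frac{3}{2k}\Big)\geq\log\rho-2\log k-9\,.
\]
If $L\leq0$, the last expression is negative and there is nothing to prove. $\Box$

\vspace{0.3cm}
\noindent
Proof (of the first part of Theorem~\ref{Robust}): Let $m$ be the largest even integer not exceeding $n-4\log n$. Choose
\[
r=\lceil m/\log m\rceil\,,\quad d=m-2r-1\,,\quad L=1\,,\quad k=\lceil\log(w\log m)\rceil\,.
\]
Then $w=\Theta(\sqrt m\log m)$, so $k=\frac12\log n+O(\log\log n)$ and $2\log B=3\log n+O(\log\log n)$. For large $n$ the network has at most $n$ variables. We fill up with independent fair bits at the end of $\pi$. The right-hand side of (\ref{star}) is $1-O(1/\log n)$, and Lemma~\ref{Limit} provides a gate model whose gap is smaller by at most $1/\log n$. $\Box$

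\section{Upper bounds by adding noise to the causes}
\label{Sec:Upper}

\subsection{The noise operator}

We may assume that the Gaussian causes are standard, since affine changes of single variables preserve all our model classes. For $0<t\leq1$, let $X'$ arise from $X$ by perturbing each cause independently. A binary cause is replaced with probability $t$ by a fresh sample from its distribution. A Gaussian cause $X_i$ is replaced by $(1-t)X_i$ plus independent centered Gaussian noise of variance $1-(1-t)^2$. The perturbation is independent of $(X,Y)$, and the pair $(X,X')$ is exchangeable.

Let $\lambda$ be the product of the distribution of $X$ and the uniform distribution on $\{0,1\}^k$. On $L^2(\lambda)$, with norm $\|\cdot\|$, define
\[
(Tf)(x,y):=\E[f(X',y)|X=x]\,.
\]
This operator is self-adjoint. It commutes with integration over any one variable, and it does not enlarge the set of variables on which a function depends.

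Products of orthonormal polynomials in the single variables form an orthonormal basis of $L^2(\lambda)$; for Gaussian causes these are the Hermite polynomials. The operator $T$ multiplies a basis element of total degree $a$ in $x$ by $(1-t)^a$.

\subsection{From noise stability to conditionals of low degree}

The next result does not use the form of the gates. Up to a small remainder, it bounds the gap of every ordering by the information about $Y$ that the noise destroys.

\begin{Theorem}[stable mechanisms can be reversed]${}$\\\label{Transfer}
Let $X$ consist of independent non-degenerate binary or standard Gaussian variables, and let $p(y|x)$ be any conditional distribution on $\{0,1\}^k$, $k\geq1$. Let $0<t\leq1$ and $0<\delta\leq1/2$, and let $D\geq0$ be an integer with $2D+k\leq d+1$. Then every ordering $\pi$ satisfies
\[
\Delta_d(p,\pi)\leq H(Y|X')-H(Y|X)+3\delta+8\,(2^k/\delta)^5(1-t)^{D+1}\,.
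\]
\end{Theorem}

The proof has two main ingredients. By convexity, $T$ can be applied inside the exponent of every conditional without a loss that grows with the number of variables. Moreover, we write each exponent as a constant minus a square, so that it remains bounded from above after truncation to a polynomial.

\vspace{0.3cm}
\noindent
Proof: Number all variables, causes and gates alike, according to $\pi$. Expectations refer to $\lambda$, and $\E_j$ integrates over the $j$th variable only. The density of $p$ with respect to $\lambda$ is $u(x,y):=2^kp(y|x)\leq2^k$, and that of $(X',Y)$ is $Tu$. Hence
\begin{equation}\label{info}
\E[u\log u]-\E[Tu\log Tu]=H(Y|X')-H(Y|X)\,.
\end{equation}
Put $g:=(1-\delta)Tu+\delta$, which takes values in $[\delta,2^k]$. Let $u_j$ and $g_j$ be the conditional expectations of $u$ and $g$, given the first $j$ variables, so that $u_0=g_0=1$. We set
\[
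K:=2^k/\delta\geq4\,,\qquad M:=1+\ln K\,,\qquad \omega(s):=e^{M-s^2}\,.
\]

\emph{Step 1: a bound on the likelihood.} For every $j$, let $Q_j\in L^2(\lambda)$ be a function of the first $j$ variables. Let $q$ be the distribution whose $j$th conditional has density $\omega(Q_j)/\E_j\omega(Q_j)$ with respect to the $j$th factor of $\lambda$. We bound the logarithms of the normalizers by $\ln a\leq a-1$, as in the variational bound of \cite{NWJ}. This gives
\begin{equation}\label{var}
(\ln2)\,\KL(p\|q)\leq\E[u\ln u]-\sum_jJ_j(Q_j)\,,
\end{equation}
where
\[
J_j(Q):=\E\big[u_j(M-Q^2)+u_{j-1}(1-\omega(Q))\big]\,.
\]
Here we have used that $\E[u\,\E_j\omega(Q_j)]=\E[u_{j-1}\omega(Q_j)]$.

\emph{Step 2: smoothing.} Define
\[
\Lambda_j:=\ln\frac{g_j}{g_{j-1}}\,,\qquad S_j:=\sqrt{M-\Lambda_j}\,,\qquad G_j:=TS_j\,.
\]
These are functions of the first $j$ variables. Since $|\Lambda_j|\leq\ln K$, both $S_j$ and $G_j$ take values in $[1,K]$. On this interval $\omega$ is convex, because $\omega''(s)=(4s^2-2)\omega(s)$. Two applications of Jensen's inequality give
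\[
M-G_j^2\geq T\Lambda_j\qquad\mbox{and}\qquad\omega(G_j)\leq T\omega(S_j)=T(g_j/g_{j-1})\,.
\]
We have $\E_jT(g_j/g_{j-1})=T\E_j(g_j/g_{j-1})=1$, and $u_{j-1}\geq0$ does not depend on the $j$th variable. The second part of $J_j(G_j)$ is therefore non-negative. The first parts telescope, since $\sum_j\Lambda_j=\ln g$:
\begin{equation}\label{smooth}
\sum_jJ_j(G_j)\geq\sum_j\E[u\,T\Lambda_j]=\E[(Tu)\ln g]\geq\E[Tu\ln Tu]-2\delta\,.
\end{equation}
The last step uses $g\geq(1-\delta)Tu$ and $\ln(1-\delta)\geq-2\delta$.

\emph{Step 3: truncation.} Let $Q_j$ be the orthogonal projection of $G_j$ onto the polynomials of degree at most $D$ in $x$, with arbitrary dependence on $y$. It is again a function of the first $j$ variables. After reduction by $y_i^2=y_i$, the polynomial $M-Q_j^2$ has total degree at most $2D+k$. The logarithms of the factors of $\lambda$ have degree at most two, and $\omega$ is bounded. Hence the resulting $q$ belongs to $\cP_{\pi,d}$.

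Martingale differences are orthogonal, so $\sum_j\|g_j-g_{j-1}\|^2\leq\E g^2\leq2^k$. The same bound holds for $u$. Moreover,
\[
|S_j-\sqrt M|\leq\frac{|\Lambda_j|}{2}\leq\frac{|g_j-g_{j-1}|}{2\delta}\,.
\]
With $\zeta:=(1-t)^{D+1}$, the eigenvalues of $T$ give $\|Q_j-G_j\|\leq\zeta\|S_j-\sqrt M\|$ and $\|G_j-\sqrt M\|\leq\|S_j-\sqrt M\|$. Therefore
\begin{equation}\label{squares}
\sum_j\|G_j-\sqrt M\|^2\leq K^2\,,\qquad\sum_j\|Q_j-G_j\|^2\leq\zeta^2K^2\,.
\end{equation}
Neither bound involves the number of variables. A Taylor expansion, carried out in Appendix~\ref{Taylor}, turns them into
\begin{equation}\label{trunc}
\sum_jJ_j(Q_j)\geq\sum_jJ_j(G_j)-5K^5\zeta\,.
\end{equation}
We insert (\ref{trunc}) and (\ref{smooth}) into (\ref{var}), divide by $\ln2$, and use eq.~(\ref{info}). $\Box$

\subsection{Applying the bound to second order models}

We need the noise stability of threshold functions. It is due to Peres \cite{Peres}; see \cite{BOW} for general product distributions. Appendix~\ref{PeresProof} adapts his argument to our mixture of binary and Gaussian noise.

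\begin{Lemma}\label{Half}
Let $1/t$ be an integer and $\ell$ an affine function. The probability that exactly one of $\ell(X)$ and $\ell(X')$ is positive is at most $\sqrt t$.
\end{Lemma}

\begin{Lemma}\label{Entropy}
Let $1/t$ be an integer and $\theta:=2^k\sqrt t$. Every gate model with $k$ gates satisfies
\[
H(Y|X')-H(Y|X)\leq\left\{\begin{array}{ll}2\theta\log(2e/\theta)&\mbox{for }\theta\leq1/2\,,\\ \log\theta+6&\mbox{for }\theta>1/2\,.\end{array}\right.
\]
If no gate depends on another gate and $t\leq1/4$, the left-hand side is also at most $k\,h(\sqrt t)$.
\end{Lemma}

\noindent
Proof: Let $U_1,\dots,U_k$ be independent of each other and of $(X,X')$, with distribution function $\frac12(1+\tanh)$. We realize eq.~(\ref{gate}) by setting $Y_i=1$ exactly if $\ell_i>U_i$. Let $Y'$ be computed from $X'$ with the same $U_i$. Then $(X',Y')$ is distributed like $(X,Y)$, and hence
\[
H(Y|X')\leq H(Y'|X')+H(Y|Y')\leq H(Y|X)+\sum_{i=1}^kh\big(P(Y_i\neq Y_i')\big)\,.
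\]

Fix the $U_i$. For each of the $2^{i-1}$ values of the preceding gates, the $i$th gate is a threshold function of the causes. If $Y_i\neq Y_i'$, consider the first gate at which $Y$ and $Y'$ differ. This shows that one of $1+2+\dots+2^{i-1}<2^i$ fixed threshold functions separates $X$ from $X'$. By Lemma~\ref{Half}, $P(Y_i\neq Y_i')\leq2^i\sqrt t$. The sum above is thus at most
\[
\sum_{a\geq0}h\big(\min\{\theta2^{-a},1/2\}\big)\,.
\]
For $\theta\leq1/2$, the inequality $h(s)\leq s\log(e/s)$ bounds this by $2\theta\log(2e/\theta)$. For $\theta>1/2$, at most $\log\theta+2$ summands have $\theta2^{-a}>1/2$, and the others add up to at most $\log(4e)<4$.

If no gate depends on another one, Lemma~\ref{Half} directly gives $P(Y_i\neq Y_i')\leq\sqrt t$. $\Box$

\vspace{0.3cm}
\noindent
Proof (of the upper bounds in Theorem~\ref{Main}): The choice $q=\lambda$ shows $\Gamma(k,d)\leq k$. After adjusting $C$, we may therefore assume that $d$ exceeds an absolute constant.

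Suppose first that $k\leq\log d$. In Theorem~\ref{Transfer} choose
\[
\delta=1/d\,,\qquad D=\lfloor d/4\rfloor\,,\qquad 1/t=\lfloor d/(44\ln d)\rfloor\,.
\]
Then $2^k/\delta\leq d^2$ and $(1-t)^{D+1}\leq d^{-11}$, so the remainder is at most $11/d$. The parameter of Lemma~\ref{Entropy} satisfies $\rho\leq\theta\leq\rho\sqrt{88\ln d}$. Since $\theta\geq1/\sqrt d$, both bounds of that lemma are $O(\theta\log d)$. This proves part (a), where $k\leq\frac12\log d$. For $\rho\geq1$ we obtain
\begin{equation}\label{large}
\Gamma(k,d)\leq\log\rho+\frac12\log(88\ln d)+7\,.
\end{equation}

Now let $k>k_0:=\lfloor\log d\rfloor$. The causes and the first $k_0$ gates form a gate model to which (\ref{large}) applies, in the ordering induced by $\pi$. We model the remaining gates as fair bits and ignore them in all other conditionals. This adds at most $k-k_0$ to the Kullback-Leibler distance, so (\ref{large}) remains valid. Since $\rho\geq1$ implies $\ln d\leq2k$, part (b) follows. $\Box$

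\vspace{0.3cm}
\noindent
Proof (of the second part of Theorem~\ref{Robust}): By monotonicity we may take $d=\lceil an\rceil$. Either $\rho\geq1$, or Theorem~\ref{Main}(a) gives $a\leq C\rho(\log d)^{3/2}$. In both cases $k\geq\frac12\log n-O_a(\log\log n)$. $\Box$

\vspace{0.3cm}
We finally express the results in terms of the degree needed for a given accuracy.

\begin{Corollary}[necessary and sufficient degree]${}$\\\label{Degree}
There is an absolute constant $C'$ such that, for $0<\eta\leq1/2$, we have $\Gamma(k,d)\leq\eta$ whenever
\[
d\geq C'\,\frac{4^k}{\eta^2}\Big(k+\log\frac1\eta\Big)\log^2\frac1\eta\,.
\]
If $\eta<c$, then $d\geq c^24^k/\eta^2$ is necessary. For gate models in which no gate depends on another gate, all gaps are at most $\eta$ as soon as $d\geq C'k^2\eta^{-2}(k+\log\frac1\eta)\log^2\frac k\eta$.
\end{Corollary}

\noindent
Proof: Necessity follows from the lower bounds of Theorem~\ref{Main}. By Lemma~\ref{Entropy}, we have $H(Y|X')-H(Y|X)\leq\eta/2$ for an integer $1/t=O(4^k\eta^{-2}\log^2\frac1\eta)$. Without arrows between the gates, $1/t=O(k^2\eta^{-2}\log^2\frac k\eta)$ suffices. Apply Theorem~\ref{Transfer} with $\delta=\eta/12$ and $D=\lceil t^{-1}\ln(32(2^k/\delta)^5/\eta)\rceil$. $\Box$

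\section{Discussion and relations to likelihood-based causal inference}

For exact representations, the OR gate of \cite{JSS} already has the largest possible degree. For likelihoods, the number of its inputs does not help beyond a certain point. A method that compares orderings by their likelihood loses its margin as the model class grows, and for a fixed number of gates it does so uniformly over all networks. The worst-case rate is $1/\sqrt d$, up to logarithms. Corollary~\ref{Degree} also shows where the exponential dependence on $k$ comes from: it needs gates that influence each other.

The assumption that the effects are binary cannot be dropped. In the network of Section~\ref{Sec:Lower}, take $r=d$ and $m=4d$, and replace all gates by one real variable, namely $V$ plus Gaussian noise of variance $\sigma^2$. This is a second order model. Condition on the noise and on the other blocks, and apply Lemma~\ref{Mask} with $\cZ$ the set of all integers. Every target then has expected loss at least $1-3\epsilon=1/4$, while its entropy, given its predecessors, tends to zero with $\sigma$. Since $L$ is arbitrary, one real-valued effect produces unbounded gaps at every fixed degree.

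Some questions remain open. We do not know whether the logarithmic corrections in Theorem~\ref{Main} are needed. Our networks use large weights, and we have not determined the largest gap when the weights are bounded. Finally, the upper bounds carry over to total variation distance by Pinsker's inequality, whereas the lower bounds are proved for the logarithmic loss only.

\section{Appendix}

\subsection{The truncation error}
\label{Taylor}

We prove (\ref{trunc}). The integrand of $J_j(Q)$ is $\Psi_j(Q)$, where
\[
\Psi_j(s):=u_j(M-s^2)+u_{j-1}(1-\omega(s))\,.
\]
Recall that $e^M=eK$, $K\geq4$, and $0\leq u_j\leq2^k\leq K/2$. On the whole real line we have $|\omega'|\leq e^M\leq3K$ and $|\omega''|\leq2e^M$. Hence
\[
|\Psi_j''|\leq K+eK^2\leq3K^2\,.
\]
The first derivative is
\[
\Psi_j'(s)=2s\big(u_{j-1}(\omega(s)-1)-(u_j-u_{j-1})\big)\,.
\]
Since $1\leq G_j\leq K$ and $\omega(\sqrt M)=1$, we obtain
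\[
|\Psi_j'(G_j)|\leq2K\Big(\frac32K^2\,|G_j-\sqrt M|+|u_j-u_{j-1}|\Big)\,.
\]
Together with (\ref{squares}) and $\sum_j\|u_j-u_{j-1}\|^2\leq2^k\leq K^2$, the triangle inequality gives
\[
\Big(\sum_j\|\Psi_j'(G_j)\|^2\Big)^{1/2}\leq2K\Big(\frac32K^3+K\Big)\leq4K^4\,.
\]
By Taylor's theorem, the Cauchy-Schwarz inequality, and (\ref{squares}),
\[
\sum_j\big(J_j(G_j)-J_j(Q_j)\big)\leq4K^4\cdot\zeta K+\frac32K^2\cdot\zeta^2K^2\leq5K^5\zeta\,.
\]

\subsection{Proof of Lemma~\ref{Half}}
\label{PeresProof}

Let $b:=1/t$. We write $X=\xi_1^0+\dots+\xi_b^0$ as follows. A Gaussian cause is split into $b$ independent Gaussians of variance $1/b$. A binary cause is assigned to one of the $b$ summands, uniformly and independently, and its entry in the others is zero. Given these assignments, the vectors $\xi_i^0$ are independent. Let $\xi_1^1,\dots,\xi_b^1$ be independent copies with the same assignments, and put $X^z:=\sum_i\xi_i^{z_i}$ for $z\in\{0,1\}^b$.

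Let $z$ be uniform, and let $z'$ arise from $z$ by flipping a uniformly chosen coordinate. Then $(X^z,X^{z'})$ is distributed like $(X,X')$.

Now fix all the vectors $\xi$. Let $F(z):=1$ if $\ell(X^z)>0$ and $F(z):=-1$ otherwise. Since $\ell(X^z)$ is affine in $z$, the function $F$ is non-decreasing or non-increasing in each coordinate. Flipping coordinate $i$ therefore changes $F$ with probability $|\E_z[F(z)(-1)^{z_i}]|$. By Bessel's inequality, the squares of these $b$ numbers sum to at most one. Their average is thus at most $1/\sqrt b=\sqrt t$. $\Box$

\end{document}
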